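# The Discriminative Posterior from Pairs and Triples of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the axiomatic basis of Bayesian inference on a conditional distribution when the model family may be incorrect. A theorem of Puolamäki, Salojärvi, Savia and Kaski says that a multiplicative posterior which ranks models by conditional Kullback-Leibler divergence must use a power of the conditional likelihood. We prove it in two steps of a few lines each. Data supported on two points gives an exponent for every pair of models, and positivity of the divergence makes the exponents of any three models equal. No derivatives or functional equations are needed, and the family may have any dimension.

## 1 Introduction

A model family used in practice seldom contains the distribution that produced the data. Which of its members is best then depends on the task. For predicting $y$ from $z$, the natural measure of error is the divergence between conditional distributions, and the ordinary posterior of a joint model need not favor the models that make this error small.

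The supervised or discriminative posterior of Grünwald et al. [1] therefore uses the conditional likelihood in place of the joint one. Puolamäki et al. [2, Proposition 2.1] derived it from axioms, and the same power law is the central step in their later account [3]. The proof in [2] first appeals to symmetry under relabeling of the data, so as to write the update factor as a single function of the conditional probability. It then derives a functional equation and solves it by differentiating with respect to the individual log-probabilities. This treats the probabilities as free apart from normalization, which they need not be in a low-dimensional family. The proof below uses none of these steps and never looks at more than three models at a time.

Related uniqueness questions have been studied in decision theory. Gilboa and Schmeidler [4] obtain an essentially unique additive representation of rankings under a diversity axiom. That axiom fails already for Bernoulli models, since the middle one of three is never ranked last. Morris and Ui [5] compare games with the same better responses: Farkas' lemma makes payoff differences proportional pair by pair, and a linear independence assumption makes the constants agree. The plan of going from pairs to triples is taken from these two works, and our Proposition 2.2 is an elementary case of the known pairwise statement. Whitmeyer [6] treats a complementary question, giving axioms for selecting models by expected log-likelihood in the first place.

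Our contribution is to bring this plan to the discriminative posterior and to reduce its second step to one expectation. We sort the three exponents of a triple and let the data come from the model opposite the middle exponent. No diversity or independence condition then has to be assumed or verified.

## 2 Theory

### 2.1 A Model Family is a Subset of the Simplex

As in [2], the data points $x=(y,z)$ lie in a finite set $X=Y\times Z$. The true distribution $\tilde\theta$ may be any point of the simplex $\Theta$ of distributions on $X$, and $E_{\tilde\theta}$ denotes expectation under it. The model family is a subset $\overline\Theta\subseteq\Theta$ on which the prior $p(\theta)$ is positive. We abbreviate
$$p_\theta(x)=p(y\mid z,\theta).$$

The proof in [2] works with finite log-probabilities. We likewise take the models in $\overline\Theta$ to have positive probabilities, and return to zeros in Section 2.4. Otherwise the family is arbitrary.

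### 2.2 Every Model is Best on Its Own Data

The error of a model $\theta$ is the conditional Kullback-Leibler divergence
$$K(\tilde\theta,\theta)=\sum_{x\in X}p(x\mid\tilde\theta)\log\frac{p(y\mid z,\tilde\theta)}{p(y\mid z,\theta)} .$$

Call two models *distinct* if $p_{\theta_1}\ne p_{\theta_2}$. Distinct models satisfy Gibbs' inequality,
$$K(\theta_1,\theta_2)=E_{\theta_1}\log\frac{p_{\theta_1}}{p_{\theta_2}}>E_{\theta_1}\Big(1-\frac{p_{\theta_2}}{p_{\theta_1}}\Big)=0, \tag{1}$$
because $\log t>1-1/t$ for positive $t\neq1$.

### 2.3 The Axioms Determine the Posterior

The axioms of [2] for a posterior $g(\theta\mid D)$ are the following.

1. With no data, $g(\theta\mid\emptyset)=p(\theta)$.
2. Each observation contributes one factor: $g(\theta\mid D)\propto p(\theta)\prod_{x\in D}h_\theta(x)$, where $h_\theta(x)\ge0$ is smooth in $\theta$.
3. For every $\tilde\theta\in\Theta$, in the limit of a large sample from $\tilde\theta$, the posterior orders the models as $-K(\tilde\theta,\cdot)$ does, ties included.

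In this limit the prior drops out and sample averages become expectations. The exact form of axiom 3, given in equations (10)–(11) of [2], is that for all $\tilde\theta\in\Theta$ and $\theta_1,\theta_2\in\overline\Theta$,
$$E_{\tilde\theta}\log h_{\theta_1}\le E_{\tilde\theta}\log h_{\theta_2}
\iff
E_{\tilde\theta}\log p_{\theta_1}\le E_{\tilde\theta}\log p_{\theta_2}. \tag{2}$$

**Proposition 2.1** *Under axioms 1–3 there are a constant $A>0$ and a positive function $c$ on $X$ such that $h_\theta(x)=c(x)\,p_\theta(x)^A$ for all $\theta\in\overline\Theta$. Consequently*
$$g(\theta\mid D)\propto p(\theta)\prod_{(y,z)\in D}p(y\mid z,\theta)^A. \tag{3}$$

We begin the proof by putting point masses in (2). This shows that $p_{\theta_1}=p_{\theta_2}$ implies $h_{\theta_1}=h_{\theta_2}$, so we may keep one model for each conditional distribution. If only one model remains, there is nothing to prove. Otherwise every $\theta$ beats another model on its own data, by (1). Then (2) gives $E_\theta\log h_\theta>-\infty$, so $h_\theta$ is positive.

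For models $\theta_i,\theta_j$ we can therefore write
$$u_{ij}=\log\frac{p_{\theta_i}}{p_{\theta_j}},\qquad v_{ij}=\log\frac{h_{\theta_i}}{h_{\theta_j}} .$$
Applied to the pair in both orders, (2) becomes
$$\operatorname{sign}E_{\tilde\theta}\,v_{ij}=\operatorname{sign}E_{\tilde\theta}\,u_{ij}\qquad\text{for all }\tilde\theta\in\Theta. \tag{4}$$

Choosing $\tilde\theta$ supported on one or two points gives the first step.

**Proposition 2.2** *For distinct models $\theta_i,\theta_j$ there is a unique $A_{ij}=A_{ji}>0$ with $v_{ij}=A_{ij}u_{ij}$.*

**Proof** See Appendix A.1.

Averaging under one of the models gives the second.

**Proposition 2.3** *For three pairwise distinct models, $A_{12}=A_{23}=A_{13}$.*

**Proof** See Appendix A.2.

Now fix a model $\theta_1$. By Proposition 2.3, all pairs containing $\theta_1$ have the same exponent $A$. Hence $h_\theta/h_{\theta_1}=(p_\theta/p_{\theta_1})^A$ for every $\theta$, which is the claim with $c=h_{\theta_1}/p_{\theta_1}^A$. The factors $c(x)$ cancel when the posterior is normalized, leaving (3). □

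Conversely, every $h_\theta=c\,p_\theta^A$ with $A>0$ satisfies (2), so nothing more can be deduced from these axioms. The exponent is fixed in [2] by one further requirement.

4. If the family is correct and the prior is uniform, then on data with a fixed value of $z$ the posterior $g$ is the ordinary Bayesian posterior for the likelihood $p(y\mid z,\theta)$.

**Proposition 2.4** *Under axioms 1–4, equation (3) holds with $A=1$.*

**Proof** See Appendix A.3.

Since $c$ has no effect on the posterior, we may then set $c=1$ and obtain $h_\theta(x)=p(y\mid z,\theta)$.

### 2.4 Zero Probabilities are Harmless in a Connected Family

The proof is complete at this point. One may also ask about models with zero conditional probabilities, where the differentiation in [2] is not defined. We keep $p(z\mid\theta)>0$, so that the conditionals exist, and read (2) with $\log0=-\infty$ and $0\log 0=0$. Data points that are impossible under every model are removed from $X$, since (3) is undefined for them.

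Without some hypothesis on the family the statement is now false. Let $|Z|=1$ and $|Y|=2$, and give the three models $(\frac12,\frac12)$, $(1,0)$, $(0,1)$ the factors $(1,1)$, $(2,0)$, $(0,3)$. Then (2) holds for every $\tilde\theta$, but (3) would require both $2^A=2$ and $2^A=3$. This cannot happen in the usual parametric families, which are connected.

**Proposition 2.5** *If $\overline\Theta$ is connected, Proposition 2.1 holds also when zero probabilities are allowed.*

**Proof** See Appendix A.4.

## 3 Discussion

Both steps of the proof rest on the normalization of probabilities. It forces a log-likelihood ratio to take both signs, so that any two models tie on some two-point distribution. It also gives Gibbs' inequality, which rules out unequal exponents in a triple. For positive models the smoothness in axiom 2 was never used. The characterization thus holds equally for finite families, for curves and for the whole interior of the simplex.

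## References

[1] P. Grünwald, P. Kontkanen, P. Myllymäki, T. Roos, H. Tirri, and H. Wettig. Supervised posterior distributions. Presentation at the Seventh Valencia International Meeting on Bayesian Statistics, 2002.

[2] K. Puolamäki, J. Salojärvi, E. Savia, and S. Kaski. Discriminative MCMC. Publications in Computer and Information Science, Report E1, Helsinki University of Technology, 2006.

[3] J. Salojärvi, K. Puolamäki, E. Savia, and S. Kaski. Inference with discriminative posterior. arXiv:0807.3470, 2008.

[4] I. Gilboa and D. Schmeidler. Inductive inference: An axiomatic approach. *Econometrica*, 71(1):1–26, 2003.

[5] S. Morris and T. Ui. Best response equivalence. *Games and Economic Behavior*, 49(2):260–287, 2004.

[6] M. Whitmeyer. How to pick a model if you must. arXiv:2610.38170, 2026.

## A Appendix: Proofs

### A.1 Each pair of models has an exponent

**Proof of Proposition 2.2** Write $u=u_{ij}$ and $v=v_{ij}$. The functions $p_{\theta_i}$ and $p_{\theta_j}$ differ but have the same sum over $X$, so $u$ takes both signs.

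Take any points $a,b$ with $u(a)>0>u(b)$. Let $\tilde\theta$ put all its mass on $a$ and $b$, in proportion to $-u(b)$ and $u(a)$ respectively. Then $E_{\tilde\theta}u=0$, so $E_{\tilde\theta}v=0$ by (4). That is,
$$\frac{v(a)}{u(a)}=\frac{v(b)}{u(b)} .$$
As $a$ and $b$ were arbitrary, $v/u$ has a single value $A_{ij}$ wherever $u\ne0$. Point masses in (4) show that this value is positive, and that $v=0$ wherever $u=0$. Exchanging $i$ and $j$ negates both $u$ and $v$, so $A_{ji}=A_{ij}$. □

### A.2 The exponents of a triple are equal

**Proof of Proposition 2.3** Number the models so that $A_{12}\ge A_{23}\ge A_{13}$. Since $v_{23}=v_{13}-v_{12}$ and $u_{23}=u_{13}-u_{12}$, Proposition 2.2 gives
$$(A_{12}-A_{23})\,u_{12}+(A_{23}-A_{13})\,u_{13}=0 .$$
Take the expectation under $\theta_1$:
$$(A_{12}-A_{23})\,K(\theta_1,\theta_2)+(A_{23}-A_{13})\,K(\theta_1,\theta_3)=0 .$$
Both coefficients are non-negative, and both divergences are positive by (1). Hence both coefficients vanish. □

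### A.3 The fourth axiom gives $A=1$

**Proof of Proposition 2.4** If no two models are distinct, (3) is the prior for every $A$. Otherwise choose $\theta_1,\theta_2$ and $x$ with $r=p_{\theta_1}(x)/p_{\theta_2}(x)\neq1$. With a uniform prior and the single observation $x$, the posterior odds of $\theta_1$ to $\theta_2$ are $r^A$ by (3) and $r$ by axiom 4. Thus $A=1$. □

### A.4 Connected families may contain zeros

This subsection is used only for the extension in Section 2.4.

**Proof of Proposition 2.5** The set $M=\{p_\theta:\theta\in\overline\Theta\}$ is connected. We may assume that it has more than one point, and hence no isolated points. Gibbs' inequality $K(\theta_1,\theta_2)>0$ remains true for distinct models with zeros, so as before $h_\theta$ is positive on the support of $p_\theta$.

We use the following fact twice. If two continuous extended-real functions on a connected set order its points identically, then each is a continuous function of the other. Indeed, they are related by an increasing bijection between intervals. With point masses in (2), this gives $h_\theta(x)=f_x(p_\theta(x))$, where $f_x$ is continuous on the interval $I_x=\{\pi(x):\pi\in M\}$. We may therefore regard $h$ as a continuous function $\pi\mapsto h_\pi$ on $M$.

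*One exponent for each support.* Let $M_S$ consist of the $\pi\in M$ with support $S\subseteq X$. The proof of Proposition 2.1, with $S$ in place of $X$, gives $A_S>0$ and $c_S>0$ such that
$$h_\pi(x)=c_S(x)\,\pi(x)^{A_S}\qquad(x\in S) \tag{5}$$
for $\pi\in M_S$. Let $C_S$ be the set of accumulation points of $M_S$ in $M$. Its members are supported within $S$ and satisfy (5) by continuity. The finitely many sets $C_S$ are closed in $M$ and cover it.

*The exponents agree.* Fix $\pi_0=p_{\theta_0}$ and put
$$k(\pi)=E_{\theta_0}\log\frac{\pi_0}{\pi},\qquad m(\pi)=E_{\theta_0}\log\frac{h_{\pi_0}}{h_\pi}.$$
By (2) and the fact above, $m=F(k)$ with $F$ continuous on $k(M)$, a nondegenerate interval with least element $0$. If $\pi_0\in C_S$, then (5) gives $m=A_Sk$ on $M_S$.

Pinsker's inequality $\mathrm{KL}(P\|Q)\ge\frac12\|P-Q\|_1^2$, applied for each $z$, shows that $k(\pi)\to0$ forces $\pi\to\pi_0$. So for small $\varepsilon$, every $\pi$ with $0<k(\pi)<\varepsilon$ lies in some $M_S$ with $\pi_0\in C_S$. Conversely, each such $M_S$ contains such a $\pi$. The values of $F(t)/t$ on $(0,\varepsilon)$ are therefore exactly the $A_S$ with $\pi_0\in C_S$. A continuous function with finitely many values on an interval is constant, so $A_S=A_T$ whenever $C_S$ meets $C_T$. Since $M$ is connected, all nonempty $C_S$ share one exponent $A$.

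*The factors agree.* The function $f_x(t)/t^A$ is continuous on the interval $I_x\setminus\{0\}$, and by (5) its values are among the finitely many $c_S(x)$. It is thus a positive constant $c(x)$. If $0\in I_x$, the identity $f_x(t)=c(x)t^A$ extends to $t=0$ by continuity. □
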